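# ON THE COMPLEXITY OF MULTIDIRECTIONAL SEARCH AND PATTERN SEARCH ON FIXED AND RANDOM GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torczon's multidirectional search algorithm, like other pattern search methods, accepts any decrease in the objective function and relies on an underlying grid for convergence. This paper determines what that reliance costs. There are convex quadratics in $n$ variables, with condition number arbitrarily close to one, on which the algorithm, started from a regular simplex, needs exponentially many iterations in $n$ for every additional bit of accuracy. A single small random perturbation of the initial simplex removes the difficulty: with high probability, the unmodified algorithm then needs only polynomially many iterations per bit. The polynomial bound holds for every pattern search method with a pattern of polynomial size and scaling factors $\frac12$ and $2$, whatever rule selects the steps. It applies to convex quadratics and gives the asymptotic rate at any nondegenerate minimizer of a twice continuously differentiable function.

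**Key words.** direct search methods, multidirectional search, pattern search, simple decrease, rate of convergence, smoothed analysis

**AMS subject classifications.** 90C56, 90C60, 65K05

## 1. Introduction.

In this paper we study how quickly the multidirectional search algorithm [15] and its relatives solve the problem

$$\min_{x\in\mathbb R^n} f(x).$$

Torczon [15] proved convergence without any test for sufficient decrease. While the size of the simplex stays bounded away from zero, the iterates lie in a finite part of a grid, and a descent method cannot visit a point twice. She viewed the grid as supplying a form of sufficient decrease, and favored the algorithm because an iteration uses a number of points that is linear in $n$. But the part of the grid in question has exponentially many points. Her argument leaves open whether the total work is polynomial or exponential.

We show that the answer depends on how the grid is chosen. Let $x_k$ be the best point after $k$ iterations and $x_*$ the minimizer. First we construct a nearly spherical quadratic and a regular initial simplex for which

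$$\|x_k-x_*\|\ \ge\ \tfrac14\,2^{-k/T}\|x_0-x_*\|\quad\text{for all }k,\qquad T=3^{\lfloor (n-8)/15\rfloor}.$$

Then we show that a randomly perturbed grid does enforce sufficient decrease. With high probability, every descending path of $3n^5$ steps, wherever it starts, lowers a given convex quadratic by an inverse polynomial multiple of the squared mesh size. As a result, the error decays like $2^{-k/K}$, where $K$ is polynomial in the dimension, the condition number, and the reciprocal of the size of the perturbation.

Earlier work is discussed in §2, the algorithms are described in §3, and three lemmas are proved in §4. The lower bound is given in §5 and the upper bound in §§6 and 7. Functions that are not quadratic are treated in §8.

## 2. Direct search methods.

The grid argument of [15] was extended to general pattern search methods by Torczon [16] and by Audet and Dennis [2]. These results give no rate. Dolan, Lewis, and Torczon [5] proved local linear convergence along the subsequence of unsuccessful iterations. That result does not bound the number of successful iterations in between, which is the quantity studied here.

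Polynomial bounds are known for methods that reject a step unless it decreases $f$ by a multiple of the squared step length. They are due to Vicente [17], Dodangeh and Vicente [4], and Konečný and Richtárik [11]; see the survey [6]. For strongly convex functions of bounded condition number, $O(n^2\log(1/\epsilon))$ evaluations suffice. Vicente also discusses simple decrease, under additional hypotheses. Our lower bound shows that no polynomial bound holds for the original algorithm. Our upper bound recovers one with no change in the acceptance test, so that the algorithm still uses only comparisons. The two results parallel those of Klee and Minty [10] and Spielman and Teng [14] for linear programming.

The closest techniques come from local search on the Boolean cube. Exponentially long descents for quadratic functions there go back to Haken and Luby [8] and Schäffer and Yannakakis [13]. Lemma 4.1 is a variant of such constructions. It makes one part of a system wait for another by giving it smaller gains, a device used by Kaznatcheev and Vazquez Alferez [9]. What is new in §5 is that a moving simplex can be made to follow such a descent, and that each contraction restarts it.

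For random quadratics on the cube, Etscheid and Röglin [7] bounded the probability of slow progress by the rank of a system of linear conditions. Angel, Bubeck, Peres, and Wei [1] obtained a polynomial bound for steps that change one coordinate, by choosing a block of steps at a critical scale. Chen, Guo, Vlatakis-Gkaragkounis, and Yannakakis [3] obtained a quasipolynomial bound for steps that change two. We borrow the use of rank and of a critical scale. Pattern search, however, takes general integer steps of many lengths on an unbounded grid. We handle these by an exploration argument in which only the steps that raise the rank have to be enumerated.

## 3. Algorithm.

We use the customary expansion and contraction factors $2$ and $\frac12$. An *iteration* is one pass through the inner loop of [15], and costs $2n$ evaluations of $f$.

> **THE MULTIDIRECTIONAL SEARCH ALGORITHM.** Given a simplex with vertices $v_0,\dots,v_n$, of which $v_0$ is best, repeat the following, with $j=1,\dots,n$.
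>
> 1. Compute the rotated vertices $r_j=2v_0-v_j$. The rotation is *acceptable* if $\min f(r_j)<f(v_0)$.
> 2. If it is acceptable, compute the expanded vertices $e_j=2r_j-v_0$. Replace the $v_j$ by the $e_j$ if $\min f(e_j)<\min f(r_j)$, and by the $r_j$ otherwise.
> 3. If it is not acceptable, contract: replace each $v_j$ by $(v_0+v_j)/2$.
> 4. If some vertex is now better than $v_0$, relabel so that $v_0$ is best.

The upper bound applies to a wider class. Fix $N\ge\max\{n,4\}$, a nonsingular matrix $B$, and a *pattern* $D\subset\mathbb Z^n\setminus\{0\}$ with $|D|\le N$ and $\|d\|_1\le N$ for $d\in D$. A subset of $D$ is a *poll set* if for each $g\in\mathbb R^n$ it contains a $d$ with $g^Td\le-\|g\|/N$. A *pattern search* is any sequence of points $x_k$ and step sizes $\Delta_k>0$ with the following properties.

- **(P1)** Either $x_{k+1}=x_k$, or $x_{k+1}=x_k+\Delta_kBd$ with $d\in D$ and $f(x_{k+1})<f(x_k)$. In the second case iteration $k$ is a *move*.
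- **(P2)** $\Delta_{k+1}\in\{\Delta_k/2,\Delta_k,2\Delta_k\}$, and the step size is halved whenever there is no move.
- **(P3)** If the step size is halved, then $f(x_k+\Delta_kBd)\ge f(x_k)$ for all $d$ in some poll set.

We call the points $x_k+\Delta_kBd$, $d\in D\cup\{0\}$, the *trial points*. The search *polls completely* if, at every iteration, $f(x_{k+1})\le f(x_k+\Delta_kBd)$ for all $d$ in some poll set.

Let $u_j$ denote the $j$th unit vector. Coordinate search, with any polling order, is a pattern search with $D=\{\pm u_j\}$. For multidirectional search, put $u_0=0$ and write the initial simplex as a translate of $2\Delta_0B\{u_0,\dots,u_n\}$. Every later simplex is a translate of $\pm2\Delta_kB\{u_0,\dots,u_n\}$. The best vertices therefore form a pattern search with

$$D=\{a(u_j-u_i): a\in\{1,2,4\},\ i\ne j\}$$

for any $N\ge8n^2$. This search polls completely, with the poll sets $\{\pm2(u_j-u_i):j\ne i\}$.

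## 4. Key lemmas.

The first lemma is used for the lower bound. By *steepest descent* on $\{\pm1\}^m$ we mean repeatedly making the single sign change that decreases a function most. Write $\mathbf 1=(1,\dots,1)$.

LEMMA 4.1. *Let $\nu\ge0$ and $m=5\nu+1$. There is a function $F(y)=E(y)-\beta y_1$, with $E$ a multilinear quadratic form and $\beta>0$, for which steepest descent from $-\mathbf 1$ is uniquely determined, takes at least $3^\nu$ steps, and ends at $\mathbf 1$, a strict local minimizer. The coefficients of $F$ are integers of magnitude at most $11^\nu$.*

*Proof.* For $\nu=0$ take $F=-y_1$. Given $F$, introduce variables $b_1,\dots,b_5$, set $b_0=1$, and define

$$F'=2E(y)-2\beta y_1(b_1-b_3+b_5)-\sum_{i=1}^5\omega_ib_{i-1}b_i .$$

Here $\omega_6=0$, and $\omega_i-\omega_{i+1}$ equals $1$ for even $i$ and $1+2\beta$ for odd $i$. This has the required form, with $b_1$ as the first variable and $\omega_1=5+6\beta$ in place of $\beta$.

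Suppose that $b_i=1$ for $i\le t$ and $b_i=-1$ for $i>t$. For $t=0,\dots,5$ the factor $b_1-b_3+b_5$ equals $-1,1,1,-1,-1,1$. Changing $b_i$ alters the middle term of $F'$ by $0$ if $i$ is even and by $\pm4\beta$ if $i$ is odd. It raises the last term by at least $2(\omega_i-\omega_{i+1})$ if $i\neq t+1$, and lowers it by exactly that amount if $i=t+1$. Hence $b_{t+1}$ is the only new variable whose change can decrease $F'$. The decrease is exactly $2$ if $t$ is odd, and also if $t$ is even and $y_1=b_1-b_3+b_5$.

On the other hand, each step of the old descent decreases $F'$ by at least $4$. Since $E$ is even, the factor $-1$ produces the mirror image of the old descent, from $\mathbf 1$ to $-\mathbf 1$. Thus steepest descent changes $b_1$, carries $y$ to $\mathbf 1$, changes $b_2$ and $b_3$, carries $y$ to $-\mathbf 1$, changes $b_4$ and $b_5$, and carries $y$ to $\mathbf 1$. There every sign change increases $F'$. □

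The other two lemmas are used for the upper bound. For $z\in\mathbb R^n$ let $w(z)$ be the vector of all monomials in $z$ of degree at most two. The proof of the next lemma uses products of two affine functions, as in Castelnuovo's classical count of the conditions that points impose on quadrics.

LEMMA 4.2. *If $A$ and $A'$ are each affinely independent, then $\operatorname{rank}w(A\cup A')\ge\frac12(|A|+|A\cup A'|)$.*

*Proof.* After enlarging $A$ with points of $A'$, we may assume that $A$ is an affine basis of $A\cup A'$. We may also assume that $A'$ is disjoint from $A$. Choose a maximal $T\subset A'$ such that $w(A\cup T)$ is linearly independent. It suffices to show that $|T|\ge|A'\setminus T|$.

Write $\hat z=(1,z)$, and let $U$ be the span of $\{\hat t:t\in T\}$. Let $\lambda_a$, $a\in A$, be the barycentric coordinates with respect to $A$. Take $b\in A'\setminus T$ and $a$ with $\lambda_a(b)\neq0$. Then $\hat b\in U+\mathbb R\hat a$. Otherwise some affine function $\ell$ would vanish on $T\cup\{a\}$ but not at $b$, and $\lambda_a\ell$ would vanish on $A\cup T$ but not at $b$, contradicting the maximality of $T$.

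The vectors $\hat b$, $b\in A'\setminus T$, are independent modulo $U$. Since $b\notin A$, each is parallel modulo $U$ to at least two of the $\hat a$. So the $\hat a$ contain $|A'\setminus T|$ disjoint pairs that are parallel modulo $U$, and their rank modulo $U$ is at most $|A|-|A'\setminus T|$. This rank equals $|A|-|T|$. □

Given a symmetric set $D\subset\mathbb Z^n\setminus\{0\}$, call two points of $\mathbb Z^n$ *adjacent* if their difference lies in $D$. This defines *connected* sets. The *dimension* of a set is that of its affine hull.

LEMMA 4.3. *Let $Y$ be connected, with $3t+1$ points, $t\ge1$. If every connected subset of $Y$ with more than $t$ points has dimension at least $a$, then $\operatorname{rank}w(Y)\ge\frac32a+1$.*

*Proof.* Root a spanning tree of $Y$, and take a lowest vertex with at least $t$ edges below it. Each branch below this vertex has at most $t$ edges, so some union of these branches has between $t$ and $2t$ edges. This union and the rest of the tree are connected, share one vertex, and have more than $t$ points each. Choose $\lceil a\rceil+1$ affinely independent points in each and apply Lemma 4.2. □

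## 5. The worst case.

We can now state the lower bound.

THEOREM 5.1. *Let $n\ge8$, $\kappa>1$, and $T=3^{\lfloor(n-8)/15\rfloor}$. There exist a positive definite quadratic form $f$ on $\mathbb R^n$, with condition number less than $\kappa$, and a regular initial simplex, such that the best vertices of the multidirectional search algorithm satisfy*

$$\|x_k\|\ge\tfrac14\,2^{-k/T}\|x_0\|>0\qquad\text{for all }k\ge0,$$

*however ties for the best vertex are broken.*

*Proof.* Take $F$ from Lemma 4.1 with $\nu=\lfloor(n-8)/15\rfloor$, so that $3m+6\le n+1$. Identify $\mathbb R^n$ isometrically with the hyperplane $\sum x_j=0$ in $\mathbb R^{n+1}$. In this proof $u_1,\dots,u_{n+1}$ are the unit vectors of $\mathbb R^{n+1}$. Divide the coordinates into $m$ *pairs* $(a,a')$, three *markers*, a *reservoir* $R$ of size $m+3$, and the remaining *idle* coordinates. Define

$$G_1=5\sum_{\text{pairs}}(x_a+x_{a'})^2+5\sum_{j\in R}x_j^2+\sum_{\text{markers}}x_j^2,$$

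$$G_2=E(y)-\beta y_1\tau,\qquad y_a=\frac{x_a-x_{a'}}6,\qquad \tau=-\frac1{2m+3}\sum_{j\in R}x_j,$$

and let $f=\|x\|^2+\epsilon G_1+\epsilon^2G_2$.

Since $f$ is a quadratic form, the algorithm commutes with multiplication by $-2$. We apply this rescaling after each contraction. Only finitely many points then occur below. For small $\epsilon>0$, the function $f$ orders them lexicographically by $(\|x\|^2,G_1,G_2)$ and has condition number less than $\kappa$.

A *state* $(c,s)$, with $s=\pm3$ and $\sum c_j=-s$, denotes the regular simplex with vertices $c+su_j$. If its best vertex has index $i$, the rotated simplex is $(c+2su_i,-s)$, and the two share the vertex with index $i$. Thus rotations alternately lower and raise one entry of $c$ by $6$. A rotation is acceptable exactly when $i$ is not a best index of the rotated state.

Comparison of $\|x\|^2$ shows that a best index has the largest entry $c_j$ when $s=-3$, and the smallest when $s=3$. Ties pass to $G_1(c+su_j)-G_1(c)$, which takes the following values.

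| | $j\in R$ | $j$ a marker | $j$ in a pair |
|---|---|---|---|
| $s=-3,\ c_j=4$ | $-75$ | $-15$ | $-15$ (partner $-2$); $165$ (partner $-8$) |
| $s=3,\ c_j=-2$ | $-15$ | $-3$ | $-75$ (partner $-2$); $105$ (partner $4$) |
| $s=3,\ c_j=-8$ | | $-39$ | $-75$ (partner $4$) |

Say that a state *encodes* $y\in\{\pm1\}^m$ if $s=-3$ and its entries are as follows:

- pair $a$ holds $(4,-2)$ if $y_a=1$, and $(-2,4)$ if $y_a=-1$;
- the markers hold $4,4,-2$ in some order;
- one reservoir entry is $1$ and the others are $-2$;
- the idle entries are $0$.

These entries sum to $3$, as required, and $\tau=1$. We start from a state that encodes $-\mathbf 1$, and follow the algorithm on the assumption that no expansion is accepted. The assumption is verified afterward.

*Phase 1.* Suppose the state encodes $y$, and let $F_a$ be the change in $F$ caused by reversing $y_a$. By the table, the candidates for the best index are the entries $4$ in the pairs and markers. At a marker vertex $G_2=F(y)$. At the vertex belonging to pair $a$, the variable $y_a$ is halved, so $G_2=F(y)+F_a/4$.

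If steepest descent reverses $y_a$, the best index therefore lies in pair $a$, and rotation changes that pair to $(-2,-2)$. The candidates are now the two members of this pair. The one just lowered has $G_2=F(y)+F_a/4$, and its partner has the smaller value $F(y)+3F_a/4$. So the rotation is acceptable, and the next rotation raises the partner. The resulting state encodes the next point of the descent. This second rotation is also acceptable, since reversing $y_a$ again would increase $F$, so that a marker beats the index just raised. After at least $2T$ iterations the state encodes $\mathbf 1$.

*Phase 2.* Now every $F_a$ is positive, and a marker is best. Once it is lowered, the best index is some $i\in R$ with $c_i=-2$, so this rotation is acceptable. Raising $c_i$ to $4$ would leave $i$ the unique best index. Hence the next iteration contracts to the simplex with vertices $c+\frac32u_i+\frac32u_j$. After rescaling, the state is $(-2c-3u_i,-3)$. Each pair holds $(-8,4)$, and the markers hold $-8,4,4$. The reservoir holds one entry $1$, one entry $-2$, and $m+1$ entries $4$.

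*Phase 3.* By the table, the rotations now alternately lower a reservoir entry from $4$ to $-2$ and raise an entry from $-8$ to $-2$. The $m$ pairs are raised first and the marker last. Each rotation is acceptable, because the entry just changed is $-2$, while a best index of the rotated state has entry $-8$ or $4$. After $2(m+1)$ iterations the state again encodes $-\mathbf 1$.

*Expansions.* Consider one of the acceptable rotations above, about index $i$, with rotated state $(c',s')$. For $j\ne i$ we have $r_j=c'+s'u_j$ and $e_j=c'+2s'u_j-s'u_i$, so

$$\|e_j\|^2-\|r_j\|^2=2s'(c'_j-c'_i)+36 .$$

In Phases 1 and 2, $s'(c'_j-c'_i)\ge0$, so $e_j$ is worse than $r_j$. In Phase 3, $c'_i=-2$, and the difference is positive except in two cases, where it vanishes.

*Case 1.* $s'=3$ and $c'_j=-8$. Here $i\in R$ contributes $105$ to $G_1(e_j)-G_1(r_j)$, and $j$ contributes $15$ or $-21$. So $e_j$ is worse than $r_j$.

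*Case 2.* $s'=-3$ and $c'_j=4$. Here $e_j$ is obtained from $r_j$ by exchanging the entries $i$ and $j$.

- If both are markers, then $f(e_j)=f(r_j)$.
- If they are partners, then $G_1(e_j)=G_1(r_j)$. But a reservoir entry $4$ remains, and its rotated vertex has the same norm and a smaller value of $G_1$.
- Otherwise $i$ contributes $105$ (pair) or $-3$ (marker) to $G_1(e_j)-G_1(r_j)$, while $j$ contributes $3$ (marker) or at least $15$. The sum is positive.

*Conclusion.* No expanded vertex is better than the best rotated vertex, so the three phases repeat forever. At most $k/T$ contractions occur in $k$ iterations. In every rescaled best vertex, the $3m+6$ entries that are not idle have magnitude at least $1$. In the initial best vertex they have magnitude at most $4$, and the idle entries vanish. The bound follows. □

## 6. The random case.

We now perturb the grid once, before the search begins. Let

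$$B=B_0+\sigma\Gamma,\qquad \|B_0\|\le1,\qquad 1/N\le\sigma\le1, \tag{1}$$

where $\Gamma$ has independent standard normal entries. For multidirectional search, this adds independent noise to $n$ vertices of the initial simplex.

THEOREM 6.1. *There is an absolute constant $C$ such that the following holds with $K=N^C$. Fix a pattern $D$ and a symmetric matrix $H$ with $I\preceq H\preceq NI$. With probability at least $1-1/N$, the matrix $B$ in (1) has this property.*

*Let $f$ be twice continuously differentiable on a ball $\Omega$ centered at $x_*$, or on $\Omega=\mathbb R^n$, with $\nabla f(x_*)=0$ and*

$$\|\nabla^2f(x)-H\|\le1/K\qquad\text{for }x\in\Omega. \tag{2}$$

*Then every pattern search with trial points in $\Omega$ and $\|x_0-x_*\|\le N^{20}\Delta_0$ satisfies*

$$\|x_k-x_*\|\le K\Delta_0\,2^{-k/K}\qquad\text{for all }k\ge0.$$

After scaling, every strictly convex quadratic with condition number at most $N$ satisfies (2) on $\mathbb R^n$. We shall see that the condition on $x_0$ holds automatically if we begin counting just after any halving of the step size. The probability of failure can be reduced by increasing $N$.

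The theorem is proved in §7. We first establish the sufficient decrease property on which it rests.

### 6.1. Enforcing sufficient decrease.

Given a quadratic form $q(z)=\sum_{i\le j}q_{ij}z_iz_j$, call $X\subset\mathbb Z^n$ *$\eta$-flat* if there is an affine function $\ell$ with $|q+\ell|\le\eta$ on $X$. Flatness is unchanged by translation of $X$. Allowing an arbitrary $\ell$ lets us treat all positions of the grid, at all scales, at once.

PROPOSITION 6.2. *There is an absolute constant $C_0$ with the following property. Let $N\ge\max\{n,4\}$, and let $D=-D$ consist of at most $N$ nonzero integer vectors, each with $\|d\|_1\le N$. Let the $q_{ij}$ be independent, with values in $[-1,1]$ and densities at most $N$. Then the probability that there is an $\eta$-flat connected set with more than $3n^5$ points is at most $N^{C_0}\eta$.*

*Proof.* Let $J$ be the least integer with $(5/4)^J>n$. Since $(5/4)^5>3$, we have $3^J\le3n^5$. Put

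$$\rho=3^JN,\qquad \eta_j=(J+1-j)\eta\quad(0\le j\le J).$$

We may assume $\eta_0\le1$, since otherwise the assertion is trivial for large $C_0$.

Suppose a set as in the statement exists. Let $p_j$ be the least dimension of an $\eta_j$-flat connected set with more than $3^j$ points. Then $1\le p_j\le n$ for $0\le j\le J$, so $p_{j+1}\le\frac54p_j$ for some $j<J$. Consequently, for this $j$, for $p=p_{j+1}$, and for some linearly independent $d_1,\dots,d_p\in D$, the following event $\mathcal E$ occurs.

1. Every $\eta_j$-flat connected set with more than $3^j$ points has dimension at least $4p/5$.
2. The span $V$ of $d_1,\dots,d_p$ contains an $\eta_{j+1}$-flat connected set $X$ with $3^{j+1}+1$ points, such that $0\in X$ and each $d_i$ is a difference of points of $X$.

We fix $j,p,d_1,\dots,d_p$ and bound $P(\mathcal E)$. To do so, we make the affine function random as well.

Choose a set $S$ of $p$ coordinates for which the matrix $Z$ with rows $(d_i)_S^T$ is nonsingular. Then $1\le|\det Z|\le N^p$. Every affine function on $V$ has the form $c+g^Tz_S$. Let $c$ and the entries of $\gamma=Zg$ be uniform on $[-3\rho^2,3\rho^2]$, independent of each other and of $q$. Define

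$$\psi(z)=q(z)+c+g^Tz_S .$$

Fix an enumeration of $\mathbb Z^n$, and explore $V$ as follows. Test the point $0$ first. Thereafter test the first untested point of $V\cap\mathbb Z^n$ that is adjacent to an accepted point. A tested point $z$ is *accepted* if $|\psi(z)|\le\eta_j$. Stop when $3^{j+1}+1$ points have been accepted or there is nothing left to test. There are at most $1+3^{j+1}N\le2\rho$ tests.

Call an accepted point $z$ *new* if $w(z)$ is not in the span of the vectors $w(z')$ for the points $z'$ accepted earlier. Let $\mathcal F$ be the event that there are at least

$$h=p+1+\lceil p/5\rceil$$

new points.

CLAIM 1. $P(\mathcal F)\ge\bigl(\eta/(6\rho^3)\bigr)^{p+1}P(\mathcal E)$.

*Proof.* Fix $q$ in $\mathcal E$, and let $(\bar c,\bar g)$ witness the flatness of $X$. On $X$ we have $\|z\|_1\le\rho$ and $|q(z)|\le\rho^2$. Hence $|\bar c|\le1$ and $\|Z\bar g\|_\infty\le2\rho^2+2$. The box

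$$|c-\bar c|\le\eta/2,\qquad\|g-\bar g\|_\infty\le\eta/(2\rho)$$

therefore lies in the support of $(c,g)$. Its volume is at least $(\eta/\rho)^{p+1}$, and the support has volume at most $(6\rho^2)^{p+1}$.

For $(c,g)$ in this box, $|\psi|\le\eta_{j+1}+\eta=\eta_j$ on $X$. The exploration then accepts a set $Y$ of $3^{j+1}+1$ points, which is connected and $\eta_j$-flat. By the first part of $\mathcal E$ and Lemma 4.3, $\operatorname{rank}w(Y)\ge6p/5+1$. Thus $\mathcal F$ occurs. □

CLAIM 2. $P(\mathcal F)\le(4\rho\eta_j)^hN^{h+p}$.

*Proof.* Let $y=(y_1,\dots,y_h)$ list the first $h$ new points, found at tests $t_1<\dots<t_h$. There are at most $(2\rho)^h$ choices for these times. Fix one.

The values $\psi(y_1),\dots,\psi(y_h)$ then determine the points $y_1,\dots,y_h$. To see this, consider two explorations with the same times and values. Suppose they agree before some test $t\le t_h$, so that both next test the same point $z$. If $t$ is one of the $t_i$, both accept $z$. Otherwise $z$ is not new in either exploration. If $w(z)$ is outside the span of the earlier $w(y_i)$, both must reject it. If it is inside that span, then $\psi(z)$ is the same linear combination of the same values in both, and they make the same decision. By induction they agree through test $t_h$.

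Let $T_y\subset[-\eta_j,\eta_j]^h$ be the set of value vectors that can occur with the fixed times and the points $y$. We have shown that these sets, which are semialgebraic, are pairwise disjoint. Their total volume is at most $(2\eta_j)^h$.

For fixed $y$, the vector $(\psi(y_i))_{i\le h}$ is the image of $(q,c,\gamma)$ under a matrix $W$ of rank $h$. This matrix is an integer matrix times $\operatorname{diag}(I,Z^{-1})$. Every minor of $Z^{-1}$ is an integer divided by $\det Z$. By the Cauchy–Binet formula, the same holds for $W$, so some $h\times h$ minor of $W$ has magnitude at least $N^{-p}$. The components of $(q,c,\gamma)$ are independent, with densities at most $N$. Conditioning on those outside this minor shows that $(\psi(y_i))_{i\le h}$ has density at most $N^{h+p}$.

The probability of obtaining the points $y$ at the fixed times is thus at most $N^{h+p}\operatorname{vol}T_y$. Sum over $y$ and over the times. □

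*Conclusion.* Both $\rho$ and $J+1$ are bounded by fixed powers of $N$, and $h\le7\lceil p/5\rceil$. The two claims give

$$P(\mathcal E)\le(N^{C_1}\eta)^{\lceil p/5\rceil}$$

for an absolute constant $C_1$. For each $p$ there are at most $JN^p$ choices of $j,d_1,\dots,d_p$. If $N^{C_1+5}\eta\le\frac12$, the total probability is at most

$$5J\sum_{i\ge1}(N^{C_1+5}\eta)^i\le10JN^{C_1+5}\eta .$$

Otherwise the right-hand side exceeds one. □

### 6.2. Technical results.

The entries of $B^THB$ are not independent. On small cubes, however, their joint density is nearly constant, and this is enough.

PROPOSITION 6.3. *There is an absolute constant $C_2$ with the following property. Let $I\preceq H\preceq NI$, and let $D'$ be a symmetric set of at most $N^{45}$ nonzero integer vectors with $\|d\|_1\le N^{45}$. With probability at least $1-1/N$, the matrix $B$ in (1) satisfies*

$$\|B\|\le N^5,\qquad\|B^{-1}\|\le N^5, \tag{3}$$

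*and, for every $y\in\mathbb R^n$, the function $z\mapsto\frac12(y+Bz)^TH(y+Bz)$ varies by at least $N^{-C_2}$ on every $D'$-connected set with more than $3n^5$ points.*

*Proof.* By Markov's inequality, $P(\|\Gamma\|_F>N^2)\le N^{-2}$. A given row of $B$ lies within $N^{-4}$ of the span of the others with probability at most $N^{-4}/\sigma\le N^{-3}$. The reciprocals of these distances are the norms of the columns of $B^{-1}$. So (3) fails with probability at most $2N^{-2}$. When it holds, $Q=B^THB$ has its spectrum in $[N^{-10},N^{11}]$.

The matrix $Y=H^{1/2}B$ has density

$$\pi(Y)\propto\exp\bigl(-\|H^{-1/2}Y-B_0\|_F^2/(2\sigma^2)\bigr).$$

By the standard Jacobian formula [12, Theorem 2.1.14], $Q=Y^TY$ has density proportional to

$$(\det Q)^{-1/2}\int_{O(n)}\pi(UQ^{1/2})\,dU,$$

where $dU$ is Haar measure. Let $\mathcal G$ be the convex set of symmetric matrices with spectrum in $[N^{-11},N^{12}]$. In the Frobenius norm, $\log\det Q$ and $Q^{1/2}$ have Lipschitz constants at most $N^{23/2}$ and $\frac12N^{11/2}$ on $\mathcal G$. The function $\log\pi$ has Lipschitz constant at most $2N^{17/2}$ on $\{\|Y\|\le N^6\}$. Hence the logarithm of the density of $Q$ has Lipschitz constant at most $N^{15}$ on $\mathcal G$.

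Partition the space of coefficients of $z^TQz$ into cubes of side $N^{-16}$. Each has Frobenius diameter at most $N^{-15}$. A cube containing a matrix with spectrum in $[N^{-10},N^{11}]$ lies in $\mathcal G$, and the density varies on it by a factor of at most $e$.

Under the uniform distribution on such a cube, $q(z)=N^{-13}z^TQz$ has independent coefficients in $[-1,1]$ with densities $N^{29}$. Apply Proposition 6.2 with $N^{45}$ in place of $N$ and $\eta=N^{-45C_0-3}$. Conditional on $Q$ lying in the cube, an $\eta$-flat connected set with more than $3n^5$ points exists with probability at most $eN^{-3}$. A set on which the function in the statement varies by less than $\eta$ is $\eta$-flat. Since $2N^{-2}+eN^{-3}\le1/N$, we may take $C_2=45C_0+3$. □

## 7. Proof of convergence.

We now prove Theorem 6.1.

*Proof.* Put $M=N^{21}$ and

$$D'=\{\pm2^id:\ d\in D,\ 1\le2^i\le2M^2\}.$$

Let $B$ satisfy the conclusions of Proposition 6.3. Write $\delta_k=(f(x_k)-f(x_*))^{1/2}$, a nonincreasing sequence. Since $\frac12I\preceq\nabla^2f\preceq2NI$ on $\Omega$,

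$$\tfrac12\|x_k-x_*\|\le\delta_k\le\sqrt N\,\|x_k-x_*\|,\qquad\delta_k\le\|\nabla f(x_k)\|. \tag{4}$$

We first compare $\Delta_k$ with $\delta_k$. By (3), every poll set contains a $d$ with

$$f(x_k+\Delta_kBd)-f(x_k)\le-N^{-6}\Delta_k\|\nabla f(x_k)\|+N^{13}\Delta_k^2 . \tag{5}$$

If the step size is halved, (P3) gives $\|\nabla f(x_k)\|\le N^{19}\Delta_k$. Then $\delta_{k+1}\le2N^{19}\Delta_{k+1}$ and $\|x_{k+1}-x_*\|\le N^{20}\Delta_{k+1}$, which justifies the remark following the theorem. Since $\delta_0\le M\Delta_0$, induction gives

$$\delta_k\le M\Delta_k\qquad\text{for all }k. \tag{6}$$

If iteration $k$ is a move, then $N^{-5}\Delta_k\le\|x_{k+1}-x_k\|\le4\delta_k$, so $\Delta_k\le M\delta_k$.

Next fix $\delta>0$ and consider the moves with $\delta/2<\delta_k\le\delta$. Their step sizes lie in $[\delta/(2M),M\delta]$ and differ by powers of two. Let $\Delta$ be the smallest. Any $3n^5$ consecutive moves of this kind pass through points $x_*+\Delta(y+Bz)$, where $z$ ranges over a $D'$-connected set of $3n^5+1$ distinct points.

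These points lie within $2\delta$ of $x_*$. At each of them, by (2), $f(x)-f(x_*)$ differs from $\frac12(x-x_*)^TH(x-x_*)$ by at most $2\delta^2/K$. Since $f$ is monotone along the path, Proposition 6.3 shows that these moves together decrease $f$ by at least

$$N^{-C_2}\Delta^2-\frac{4\delta^2}K\ \ge\ \frac{\delta^2}{L},\qquad L=8M^2N^{C_2},$$

provided that $K\ge4L$. The total decrease available is at most $\delta^2$. So there are at most $K_1=3n^5(L+1)$ moves with $\delta/2<\delta_k\le\delta$.

Finally, suppose that $s$ of the first $k$ iterations are moves. The preceding bound gives $\delta_k\le2^{1-s/K_1}\delta_0$. By (P2) and (6), we also have $\delta_k\le M\Delta_02^{2s-k}$. Use the first inequality if $s\ge k/3$ and the second otherwise. In both cases (4) yields

$$\|x_k-x_*\|\le4M\Delta_0\,2^{-k/(3K_1)}.$$

It remains only to choose $C$ so that $K\ge\max\{4L,4M,3K_1\}$. □

## 8. The nonquadratic case.

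Condition (2) holds, after scaling, near any nondegenerate minimizer. Theorem 6.1 therefore bounds the asymptotic rate for general smooth functions, convex or not.

COROLLARY 8.1. *Let $f$ be twice continuously differentiable near a local minimizer $x_*$ at which the Hessian is positive definite, with condition number at most $N$. With probability at least $1-1/N$, every pattern search on the grid (1) that converges to $x_*$ satisfies*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le2^{-1/K}.$$

*Proof.* Scale $f$ so that $H=\nabla^2f(x_*)$ has least eigenvalue one. A move has length at least $\Delta_k/\|B^{-1}\|$, and every iteration without a move halves $\Delta_k$. Since $x_k$ converges, it follows that $\Delta_k\to0$. So the trial points eventually stay in a ball on which (2) holds. Apply Theorem 6.1 just after a later halving. □

A bound on the step size gives a global result. For multidirectional search, this means declining any expansion that would make the simplex larger than the initial one.

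COROLLARY 8.2. *Suppose that $I\preceq\nabla^2f\preceq NI$ on $\mathbb R^n$ and that $\nabla^2f$ has Lipschitz constant $\Lambda$. With probability at least $1-1/N$, every pattern search on the grid (1) that polls completely and has $\Delta_k\le\Delta_0\le1/(\Lambda K^2)$ satisfies $\|x_k-x_*\|\le\epsilon$ whenever $0<\epsilon\le\Delta_0$ and*

$$k\ge\frac{f(x_0)-f(x_*)}{\Delta_0^2}+K\log_2\frac{K\Delta_0}{\epsilon}.$$

*Proof.* Take $H=\nabla^2f(x_*)$ and $B$ as in §7. Let $k_0$ be the first index with $\|\nabla f(x_k)\|\le N^{20}\Delta_0$. By (5), each earlier iteration keeps the step size $\Delta_0$ and decreases $f$ by at least $\Delta_0^2$. So $k_0\le(f(x_0)-f(x_*))/\Delta_0^2$, and $\|x_{k_0}-x_*\|\le N^{20}\Delta_0$. By (3) and (4), all trial points from then on lie within $K\Delta_0$ of $x_*$, where (2) holds. Apply Theorem 6.1 from iteration $k_0$. □

A result that covers every starting point needs some such restriction, as the next proposition shows. Its hypothesis on $B$ holds with probability tending to one when $B_0=I$ and $\sigma=n^{-6}$.

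PROPOSITION 8.3. *There is a constant $c>0$ such that, for all large $n$, some smooth $f$ with $I\preceq\nabla^2f\preceq3I$ and minimizer $0$ has the following property. For every $B$ with $\|B-I\|\le n^{-4}$, there is an $x_0$ with $\|x_0\|\le\sqrt n$ from which coordinate search, moving to the best of the points $x_k\pm2Bu_j$, makes at least $2^{cn^{1/3}}$ moves while $\|x_k\|\ge\sqrt n/4$.*

*Proof.* Take $F$ from Lemma 4.1, with $m$ close to a small constant multiple of $n^{1/3}$, and put $\epsilon=2^{-2m}$. For large $n$, the magnitudes of the coefficients of $\epsilon F$ sum to at most $n^{-2}$.

Greedy selection gives $2^{\Omega(n)}$ points $v\in\{0\}^m\times\{\pm\frac12\}^{n-m}$ at mutual distance at least $\sqrt n/4$. The symmetric $m\times m$ matrices of norm at most $1/n$ have an $\epsilon/(10m)$-net of size $2^{O(m^3)}$. So we can assign to the points $v$ matrices $S_v$ that exhaust this net. Let $\chi$ be a fixed smooth cutoff, dilated so that it equals $1$ for $\|x\|\le\sqrt n/16$ and $0$ for $\|x\|\ge\sqrt n/8$. With $x'$ denoting the first $m$ coordinates of $x$, set

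$$f(x)=\|x\|^2+\sum_v\chi(x-v)\,x'^TS_vx'.$$

Then $\nabla^2f=2I+O(1/n)$, and $f=\|x\|^2$ near $0$.

Let $B_1$ consist of the first $m$ columns of $B$, and $B_{11}$ of the first $m$ rows of $B_1$. Let $\hat E$ be the matrix of $E$. Choose $v$ so that

$$A=B_1^TB_1+B_{11}^TS_vB_{11}$$

is within $\epsilon/(8m)$ of $I+\epsilon\hat E$. Define $t\in\mathbb R^m$ by $2At+2B_1^Tv=-\epsilon\beta u_1$, so that $\|t\|=O(n^{-2})$. At the points $x=v+B_1(y+t)$, $y\in\{\pm1\}^m$, the function $f$ is within $\epsilon/8$ of $\epsilon F(y)$ plus a constant.

A step $\pm2Bu_j$ from such a point changes $f$ by $4\pm4x_j+o(1)$. This is at least $2-o(1)$ unless the step reverses a sign of $y$. Since $F$ takes integer values, the search started at $y=-\mathbf 1$ follows the descent of Lemma 4.1. All its points have norm $(\frac12+o(1))\sqrt n$. □

## 9. Conclusions.

The finiteness of the grid is enough for convergence, but it does not give an efficient algorithm. In Theorem 5.1 the objective is as close to spherical as we please, the simplex is regular, and the algorithm still visits exponentially many grid points at every scale. It can do so because a large connected part of the grid lies almost on one level surface. A random grid contains no such part, wherever it is placed. Simple decrease then implies sufficient decrease over blocks of polynomially many steps.

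The upper bound has limitations. The exponent $C$ given by the proof is large, and we have not tried to reduce it. The bound is polynomial in the size of the pattern, so it gives no polynomial bound in $n$ for methods with exponentially many possible steps, such as factorial design or the accelerated steps of Hooke and Jeeves. Finally, the starting point in Proposition 8.3 depends on the grid. We do not know whether the restriction on the step size in Corollary 8.2 can be dropped when the starting point is fixed before the grid is drawn.
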